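# Well-posedness of the Heavy-Ball system for arbitrary convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The Heavy Ball system $0\in\ddot x+\alpha\dot x+\partial F(x)$ is the continuous model of inertial algorithms. Since Schatzman's work of 1978, systems of this type have been known to admit solutions for every lower semicontinuous convex $F$, and sometimes more than one. We prove that for every such $F$ on $\mathbb R^n$ that is bounded below, and for almost every initial position and velocity, the energy-conserving solution is unique for all time. No regularity of $F$ or of its domain is required. When $F$ is finite, almost every trajectory is also Lipschitz stable, and inertial forward-backward schemes converge to it with order one, as in the smooth case. Exceptional initial data can exist even for strongly convex $C^1$ functions. There are none for the LASSO, nor for any sum of an analytic convex function and a finite polyhedral one.

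**Key-words** Heavy Ball method, differential inclusion, shock solution, uniqueness, stability, forward-backward scheme, LASSO.

## 1 Introduction

Our starting point is the problem
$$\min_{x\in\mathbb R^n}F(x)\tag{1}$$
for a proper lower semicontinuous (l.s.c.) convex function $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Following Polyak [20] and Su, Boyd and Candès [22], inertial algorithms for (1) are designed and tuned on the continuous model
$$0\in\ddot x(t)+\alpha(t)\dot x(t)+\partial F(x(t)),\qquad x(0)=x_0,\quad\dot x(0)=v_0.\tag{2}$$
A constant friction $\alpha$ gives the Heavy Ball system, and $\alpha(t)=b/(t+t_0)$ gives the model of FISTA. Aujol, Dossal and Rondepierre [5] used this approach to obtain fast linear rates under a growth condition, see also [4]. Their main application is the nonsmooth LASSO function
$$F(x)=\tfrac12\|Ax-y\|^2+\lambda\|x\|_1.\tag{3}$$

This approach leaves a basic question unanswered: does (2) determine a trajectory, and is it the one that the algorithm follows? For differentiable $F$, uniqueness is a standing hypothesis in [5, Section 3.1]. For nonsmooth $F$, the results of [2, 5] concern limits of subsequences of regularized trajectories. For (3), the conclusion is that *some* solution has the expected rate [5, Corollary 4].

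The first order inclusion $0\in\dot x+\partial F(x)$ is well posed because $\langle p-q,x-y\rangle\ge0$ for $p\in\partial F(x)$ and $q\in\partial F(y)$. For (2) one would need a sign for $\langle p-q,\dot x-\dot y\rangle$, and convexity gives none. Schatzman [21], who proved existence for the undamped system, also gave examples with several solutions.

We obtain the following results.

1. For every l.s.c. convex $F$ bounded below and almost every $(x_0,v_0)$, the system (2) has exactly one energy-conserving solution, and the whole regularized family converges to it (Theorem 1).
2. If $F$ is finite, almost every trajectory is Lipschitz stable under perturbations of the data and of the equation (Theorem 2). Hence inertial forward-backward schemes with time step $s$ follow it up to an error $\mathcal O(s)$ (Theorem 5).
3. For a class containing the LASSO, uniqueness and convergence of the schemes hold for all initial data (Theorems 3 and 5).
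4. Uniqueness can fail for a strongly convex $C^1$ function on $\mathbb R^2$ whose gradient is Lipschitz up to a logarithmic factor. The threshold for the power of the logarithm is sharp (Theorem 4).

Section 2 contains two estimates on convex functions. Section 3 reviews earlier work and states the results on (2). Section 4 deals with the algorithms, and Section 5 with examples that delimit the statements. The main proofs are in Section 6.

## 2 Preliminaries: oscillation of the subdifferential

Throughout, $F$ is proper, l.s.c., convex and normalized by $\inf F=0$. The friction $\alpha:[0,\infty)\to[0,\infty)$ is locally Lipschitz. We assume that $\Omega=\operatorname{int}(\operatorname{dom}F)$ is nonempty; otherwise one works in the affine hull of $\operatorname{dom}F$. Lebesgue measure is written $|\cdot|$, and $B(x,r)$ is an open ball. The constant $C$ may change from line to line.

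On $\Omega$, the distributional Laplacian $\Delta F$ is a nonnegative Radon measure. For $\bar B(x,r)\subset\Omega$ we set
$$\operatorname{osc}(x,r)=\operatorname{diam}\bigcup_{\|y-x\|\le r}\partial F(y).$$
This function is upper semicontinuous. The next estimate is of a classical type. It controls *every* subgradient near $x$ by an *integral* of $\Delta F$.

**Lemma 1.** *There is a constant $c_n$ such that, whenever $\bar B(x,3r)\subset\Omega$,*
$$\operatorname{osc}(x,r)\le c_n\,r^{1-n}\,\Delta F(B(x,3r)).$$

*Proof.* After subtracting an affine function, $F\ge F(x)=0$. Let $0\ne q\in\partial F(y)$ with $\|y-x\|\le r$, and put $y'=y+rq/\|q\|$. Convexity and Jensen's inequality on $B(y',r)$ give
$$r\|q\|\le F(y')\le Cr^{-n}\int_{B(x,3r)}F.$$
Since $F(w)\le\langle\nabla F(w),w-x\rangle$ almost everywhere, integration by parts yields
$$\int_{B(x,3r)}F\le\frac12\int\big(9r^2-\|w-x\|^2\big)_+\,\Delta F(dw)\le\frac92r^2\Delta F(B(x,3r)).\qquad\square$$

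The measure $\Delta F$ may have infinite mass near $\partial\Omega$, even where $F$ is bounded. We compensate by shrinking the balls.

**Lemma 2.** *Let $K$ be a compact convex set with nonempty interior on which $F$ is bounded, and let $d(x)=\operatorname{dist}(x,\partial K)$. For $0<r\le1/6$, put $\omega_r(x)=r^{-1}\operatorname{osc}(x,r\,d(x))$ on $\operatorname{int}K$ and $\omega_r=0$ elsewhere. Then*
$$\vartheta(\varepsilon):=\sup_{0<r\le1/6}\int_{\{d\le\varepsilon\}}\omega_r(x)\,dx$$
*is bounded and tends to $0$ as $\varepsilon\to0$.*

*Proof.* On each segment of $K$, the total variation of $F$ is at most $2\sup_KF$. Hence $\int_K\|\nabla F\|<\infty$ by Fubini's theorem. Testing $\Delta F$ against $(d-\delta)_+\mathbf 1_K$ and letting $\delta\to0$, we get
$$\int_{\operatorname{int}K}d(y)\,\Delta F(dy)\le\int_K\|\nabla F\|<\infty.$$
If $\|y-x\|<3r\,d(x)$, then $\frac23d(y)\le d(x)\le2d(y)$ and $x\in B(y,6r\,d(y))$. Lemma 1 and Fubini's theorem therefore give
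$$\int_{\{d\le\varepsilon\}}\omega_r\le C\int_{\operatorname{int}K\cap\{d\le2\varepsilon\}}d(y)\,\Delta F(dy),$$
with $C$ independent of $r$. Dominated convergence concludes the proof. □

## 3 The Heavy Ball dynamical system

We use the notion of solution of [21, 17, 2] and [5, Definition 7].

**Definition 1.** Let $z=(x_0,v_0)\in\Omega\times\mathbb R^n$. A *shock solution* of (2) starting from $z$ is a locally Lipschitz map $x:[0,\infty)\to\operatorname{dom}F$ with $\dot x\in BV_{\rm loc}$, $x(0)=x_0$ and $\dot x(0^+)=v_0$, which has the two following properties.

1. The measure $m=-\ddot x-\alpha\dot x$ satisfies
$$\int\phi\,\big(F(x)-F(w)\big)\,dt\le\int\phi\,\langle x-w,dm\rangle\tag{4}$$
for all nonnegative $\phi\in C_c^1(0,\infty)$ and all continuous $w$ with values in $\operatorname{dom}F$.
2. For almost every $t$,
$$F(x(t))+\tfrac12\|\dot x(t)\|^2=E(t):=F(x_0)+\tfrac12\|v_0\|^2-\int_0^t\alpha\|\dot x\|^2.\tag{5}$$

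If $F$ is finite, these are exactly the $W^{2,\infty}_{\rm loc}$ maps that satisfy (2) almost everywhere, by Lemma 3 below and the chain rule. Existence is obtained from the Moreau envelopes $F_\gamma$ of $F$, through the solutions $x_\gamma(\cdot\,;z)$ of
$$\ddot x_\gamma+\alpha\dot x_\gamma+\nabla F_\gamma(x_\gamma)=0,\qquad(x_\gamma(0),\dot x_\gamma(0))=z.\tag{6}$$

Table 1 compares our results with what is known.

| Hypothesis | References | Initial data | Conclusion |
|---|---|---|---|
| $F$ convex, l.s.c. | [21, 17, 3, 2] | all | existence, uniqueness may fail |
| analytic forces and constraints, given impact law | [19, 6] | all | uniqueness |
| $\nabla F\in BV_{\rm loc}$ | [8, 1] | almost all | uniqueness of the flow of bounded compression |
| $F$ convex, l.s.c. | Theorem 1 | almost all | uniqueness among all shock solutions |
| $F$ convex, finite | Theorem 2 | almost all | Lipschitz stability |
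| analytic plus finite polyhedral | Theorem 3 | all | uniqueness |
| $F$ strongly convex, $C^1$ | Theorem 4 | some | uniqueness may fail |

Table 1: Well-posedness results for (2) and related second order systems

For finite $F$, the closest results are those of Bouchut [8] and Ambrosio [1]. They select a unique flow among those that do not concentrate Lebesgue measure. This does not exclude other trajectories through the same initial points, and the distinction is a real one. Brué, Colombo and De Lellis [9] constructed divergence-free Sobolev fields with several trajectories through each point of a set of positive measure. Caravenna and Crippa [10] proved almost everywhere uniqueness of trajectories for $W^{1,p}$ fields with $p$ above the dimension. Their hypothesis already fails for (3). None of these results covers a potential that takes the value $+\infty$.

### 3.1 The general case

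**Theorem 1.** *There is a set $\mathcal U\subset\Omega\times\mathbb R^n$ of full Lebesgue measure with the following properties.*

1. *For $z\in\mathcal U$, the system (2) has exactly one shock solution $x=x(\cdot\,;z)$.*
2. *This solution meets $\partial\Omega$ finitely many times on each bounded interval. At each such time $t$, the set $\Omega$ has a single outer unit normal $\nu$ at $x(t)$, and*
$$\langle\dot x(t^-),\nu\rangle>0,\qquad\dot x(t^+)=\dot x(t^-)-2\langle\dot x(t^-),\nu\rangle\nu.\tag{7}$$
3. *As $\gamma\to0$, we have $x_\gamma\to x$ locally uniformly and $\dot x_\gamma\to\dot x$ in $L^1_{\rm loc}$.*
4. *The map $\Phi_t(z)=(x(t),\dot x(t^+))$ satisfies, for every $t\ge0$ and every Borel set $A$,*
$$|\Phi_t^{-1}(A)|\le e^{n\int_0^t\alpha}\,|A|.\tag{8}$$

The proof uses the fact that (2) has order two. Suppose that the oscillation of $\partial F$, integrated along a tube of radius $r$ around a trajectory, is at most $Mr$. A second solution with the same data then acquires a relative velocity of at most $Mr$ inside the tube. It needs a time $1/M$ to leave, and this time does not depend on $r$. So it suffices to have the bound along one sequence $r\to0$, which Lemma 1 provides on average.

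### 3.2 Finite convex functions

**Definition 2.** An *$\varepsilon$-solution* on $[0,T]$ for the datum $(x_0,v_0)$ is a Lipschitz pair $(X,V)$ such that $\|X(0)-x_0\|\le\varepsilon$, $\|V(0)-v_0\|\le\varepsilon$ and, almost everywhere,
$$\|\dot X-V\|\le\varepsilon,\qquad\operatorname{dist}\big(-\dot V-\alpha V,\ \partial F(\bar B(X,\varepsilon))\big)\le\varepsilon.\tag{9}$$

**Theorem 2.** *Assume that $F$ is finite. Let $T>0$ and let $Z\subset\mathbb R^{2n}$ be compact. There is $C>0$ such that, for every $M\ge C$, the following holds for all $z\in Z\cap\mathcal U$ outside a set of measure at most $C/M$. For all $\varepsilon\le e^{-CM}$, every $\varepsilon$-solution for the datum $z$ satisfies*
$$\sup_{0\le t\le T}\big\|(X(t),V(t))-\Phi_t(z)\big\|\le e^{CM}\varepsilon.$$

The exceptional set does not depend on $\varepsilon$. In particular $\Phi_t$ is pointwise Lipschitz at almost every point. Crippa and De Lellis [13] proved exponential bounds of this kind for flows of $W^{1,p}$ fields with $p>1$. Here the derivative of the field is only a measure.

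For the LASSO, the usual initialization $x_0=v_0=0$ is not covered by an almost everywhere statement. The next result removes the exceptional set.

**Theorem 3.** *Let $F=f+h$, where $f$ is convex and real analytic on $\mathbb R^n$ and $h$ is the maximum of finitely many affine functions. Let $\alpha$ be real analytic. Then (2) has exactly one solution for every $(x_0,v_0)$. Each bounded time interval splits into finitely many subintervals in whose interiors $x$ is analytic and $\partial h(x(t))$ is constant.*

For (3) with $\lambda>0$, the sign pattern of $x(t)$ thus changes finitely often in finite time, whatever $A$ and $y$ are. The proof adapts to finite polyhedral potentials the power series method of Lötstedt [16] and the uniqueness strategy of Ballard [6], both devised for unilateral constraints.

### 3.3 The differentiable case

Neither differentiability nor strong convexity is enough to remove the exceptional set.

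**Theorem 4.** *Let $\alpha\ge0$ be constant and let $\eta>0$. There is a strongly convex function $F\in C^1(\mathbb R^2)$, of class $C^\infty$ outside one point, such that*
$$\|\nabla F(x)-\nabla F(y)\|\le C\|x-y\|\,\big|\log\|x-y\|\big|^{2+\eta}\quad\text{for }0<\|x-y\|\le\tfrac12,\tag{10}$$
*and such that two distinct $C^2$ solutions of (2) start at rest from the same point.*

**Remark 1.** If (10) holds with $\eta=0$, uniqueness follows from the second order Osgood criterion, see [15]. Indeed, let $\omega(r)=Cr\log^2r$ and let $u$ be the difference of two solutions with the same data. Near the initial time, the double primitive $\zeta$ of $\omega(\|u\|)$ satisfies $\|u\|\le\zeta$ and $\ddot\zeta\le\omega(\zeta)$. Hence $\dot\zeta\le C\zeta|\log\zeta|$, which forces $\zeta=0$. The exponent $2$ is therefore the exact threshold, with or without convexity.

### 3.4 Optimality of the decays

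The exponent $2\alpha/3$ is shown in [5, Theorem 4] to be exact for $F(x)=|x|$, and the exponent $2\beta\alpha/(\beta+2)$ appears in [5, Remark 3] for $\|x\|^\beta$. By Theorem 1, these exponents limit the speed on every function with the corresponding growth.

**Corollary 1.** *Let $\alpha>0$ be constant. Assume that $F$ has a minimizer $x^*$ near which $F(x)\ge\frac\mu2\|x-x^*\|^\beta$, with $\mu>0$ and $\beta\ge1$. Then for almost every initial datum,*
$$\limsup_{t\to\infty}e^{\delta t}F(x(t))=+\infty\qquad\text{for all }\delta>\frac{2\beta\alpha}{\beta+2}.$$

## 4 Optimization scheme

Let $F=f+h$, where $f$ is convex with an $L$-Lipschitz gradient and $h$ is convex and finite. For a time step $s$ with $s^2L\le1$, consider
$$\begin{cases}y_k=x_k+sv_k,\\ x_{k+1}=\operatorname{prox}_{s^2h}\big(y_k-s^2\nabla f(y_k)\big),\\ g_k=(y_k-x_{k+1})/s^2,\\ v_{k+1}=a_kv_k-b_k\,s\,g_k.\end{cases}\tag{11}$$
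We assume that $a_k=1-s\alpha(ks)+\mathcal O(s^2)$ and $b_k=1+\mathcal O(s)$, uniformly for bounded $ks$.

The choice $a_k=b_k$ gives the usual inertial step $y_{k+1}=x_{k+1}+a_k(x_{k+1}-x_k)$, and in particular the method V-FISTA studied in [4]. The choice $a_k=(1+\alpha s)^{-1}$ and $b_k=a_k-\lambda s/(1+\lambda s)$ gives the scheme (54) of [5].

The classical error analysis rests on Grönwall's lemma and needs a Lipschitz gradient. For almost all data, its conclusion holds without any smoothness of $h$.

**Theorem 5.** *Fix $T>0$ and a datum $z=(x_0,v_0)$ for which (2) has a unique solution $x$. Set*
$$e_s(z)=\max_{ks\le T}\big(\|x_k-x(ks)\|+\|v_k-\dot x(ks)\|\big).$$

1. *We have $e_s(z)\to0$ as $s\to0$. Under the hypotheses of Theorem 3, this holds for every $z$.*
2. *For almost every $z$, we have $e_s(z)=\mathcal O(s)$.*

## 5 Examples

### 5.1 Starting at rest

Let $F(x)=\frac12\|x\|^2$ on the quadrant $\mathbb R_+^2$ and $F=+\infty$ elsewhere, and let $\alpha\in[0,2)$ be constant. Let $u$ solve $\ddot u+\alpha\dot u+u=0$ with $u(0)=1$ and $\dot u(0)=0$, and let $t_1$ be its first zero.

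A solution starting at rest from $x_0\in\Omega$ equals $u(t)x_0$ until it hits the corner at time $t_1$. For any $e\in\mathbb R_+^2$ with $\|e\|=\|x_0\|$, the continuation $|u(t)|e$ is a shock solution. Indeed the speed is continuous, and the atoms of $m$ lie in the normal cone $-\mathbb R_+^2$.

Thus uniqueness fails for *every* initial position when $v_0=0$. The velocity cannot be fixed in Theorem 1, and $h$ must be finite in Theorem 3. We do not know whether, for every finite convex $F$, uniqueness holds for $v_0=0$ and almost every $x_0$.

### 5.2 Constraints and the discrete scheme

Let $f=0$, let $h$ be the indicator function of $[0,\infty)$, and take $\alpha=0$, $a_k=b_k=1$ and $(x_0,v_0)=(1,-1)$. The shock solution is $|1-t|$, whereas (11) gives $x_k=(1-ks)_+$. So Theorem 5 needs $h$ to be finite. Projection steps produce inelastic impacts, as is well known in nonsmooth mechanics [18, 7].

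## 6 Proofs

### 6.1 Two lemmas on shock solutions

These facts are essentially in [21, 3, 2]. We prove them in the form needed here, with varying initial data in Lemma 4.

**Lemma 3.** *Let $x$ be a shock solution.*

1. *On $\{t:x(t)\in\Omega\}$, we have $m=p\,dt$, where $p$ is locally bounded and $p(t)\in\partial F(x(t))$ almost everywhere.*
2. *Let $t_1>0$, $b=x(t_1)$ and $v^\pm=\dot x(t_1^\pm)$. Then $v^--v^+$ lies in the normal cone to $\operatorname{dom}F$ at $b$. Moreover $\|v^+\|=\|v^-\|$ and $F(b)\le E(0)$.*

*Proof.* Near a time at which $x\in\Omega$, take $w=x+e$ on the support of $\phi$, with $e$ small. Then (4) reads
$$\int\phi\,\langle e,dm\rangle\le\int\phi\,\big(F(x+e)-F(x)\big)\,dt.$$
So $m$ has a bounded density $p$ there. Letting $e$ range over a countable dense subset of a small ball gives $p\in\partial F(x)$ almost everywhere.

Next take $w$ constant and let $\phi$ decrease to $\mathbf 1_{\{t_1\}}$. This gives $\langle b-w,v^--v^+\rangle\ge0$.

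By (5), $F(x(t))$ has essential one-sided limits $\ell^\pm=E(t_1)-\frac12\|v^\pm\|^2$ at $t_1$. Lower semicontinuity gives $\ell^\pm\ge F(b)$. Taking $w=b$ and letting $\phi$ increase to $\mathbf 1_{(t_1,t_1+\tau)}$, we get
$$\int_{t_1}^{t_1+\tau}\big(F(x)-F(b)\big)\,dt\le C\tau\,|m|\big((t_1,t_1+\tau)\big)=o(\tau).$$
Hence $\ell^+=F(b)$. In the same way $\ell^-=F(b)$, and the remaining claims follow. □

**Lemma 4.** *Let $\gamma_j\to0$ and $z_j\to z\in\Omega\times\mathbb R^n$. A subsequence of $x_j=x_{\gamma_j}(\cdot\,;z_j)$ converges locally uniformly to a shock solution starting from $z$, and the velocities converge in $L^1_{\rm loc}$.*

*Proof.* We have $0\le F_\gamma\le F$, so the energy identity for (6) bounds $\dot x_j$ and $F_{\gamma_j}(x_j)$. Fix a ball $\bar B(a,\rho)\subset\Omega$. Convexity gives
$$\rho\|\nabla F_\gamma(y)\|\le C+\langle\nabla F_\gamma(y),y-a\rangle.$$
We integrate this along $x_j$, use (6) and integrate by parts. It follows that $\int_0^T\|\nabla F_{\gamma_j}(x_j)\|\,dt$ is bounded for each $T$, so $\dot x_j$ is bounded in $BV_{\rm loc}$.

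Along a subsequence, $x_j\to x$ locally uniformly, $\dot x_j\to\dot x$ in $L^1_{\rm loc}$ and almost everywhere, and $\nabla F_{\gamma_j}(x_j)\,dt\to m$ weakly. On compact subsets of $\Omega$, $F_\gamma\to F$ uniformly and $\nabla F_\gamma$ is uniformly bounded. Hence the initial energies converge and $\dot x(0^+)=v_0$.

Consequently $F_{\gamma_j}(x_j)\to\varphi:=E-\frac12\|\dot x\|^2$ boundedly and almost everywhere. Also $F(x(t))\le\liminf_jF_{\gamma_j}(x_j(t))<\infty$ for every $t$. Passing to the limit in
$$F_{\gamma_j}(x_j)-F(w)\le\langle\nabla F_{\gamma_j}(x_j),x_j-w\rangle$$
gives (4) with $\varphi$ in place of $F(x)$. The choice $w=x$ shows that $\varphi\le F(x)$ almost everywhere. Thus $\varphi=F(x)$, and both (4) and (5) hold. □

### 6.2 Proofs of Theorem 1 and Corollary 1

We first build a measure on solutions, in the spirit of [1]. We then show that almost every solution is well behaved, and that a well behaved solution excludes all others.

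Fix $T>0$ and a compact set $Z\subset\Omega\times\mathbb R^n$. Choose $R$ such that every shock solution starting in $Z$ satisfies $\|x\|,\|\dot x\|,F(x)\le R$ on $[0,T]$, and such that the first two bounds hold for (6) as well. Put
$$K=\{F\le R+1\}\cap\bar B(0,R+1),$$
and define $d$ and $\omega_r$ as in Lemma 2. Since $F$ is continuous on $\Omega$, such a solution satisfies $x(t)\in\partial K$ if and only if $x(t)\in\partial\Omega$. We call these $t\in(0,T)$ its *contact times*.

**Step 1. A measure on solutions.** Let $\Pi_\gamma$ be the image of Lebesgue measure on $Z$ under the continuous map $z\mapsto(z,x_\gamma(\cdot\,;z))\in Z\times C([0,T];\mathbb R^n)$. These measures are carried by a fixed compact set. So $\Pi_{\gamma_j}\to\Pi$ weakly along some sequence $\gamma_j\to0$, and the first marginal of $\Pi$ is Lebesgue measure on $Z$.

Each point $(z,x)$ of the support of $\Pi$ is a limit of points of the supports of the $\Pi_{\gamma_j}$. By Lemma 4, $x$ is the restriction of a shock solution starting from $z$.

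By Liouville's formula, the flow of (6) multiplies volumes by $e^{-n\int_0^t\alpha}$. Since the velocities are bounded by $R$, we obtain
$$\int\!\!\int_0^T\psi(x(t))\,dt\,d\Pi\le C\int_{\mathbb R^n}\psi\tag{12}$$
for nonnegative $\psi\in C_c(\mathbb R^n)$. This inequality between measures extends to all nonnegative Borel functions $\psi$.

**Step 2. Almost every path is good.** The lower limits below are taken along dyadic sequences. Set
$$W_\varepsilon(x)=\liminf_{r\to0}\int_0^T\omega_r(x(t))\,\mathbf 1_{\{d(x(t))\le\varepsilon\}}\,dt.$$
Fatou's lemma, (12) and Lemma 2 give $\int W_\varepsilon\,d\Pi\le C\vartheta(\varepsilon)$. As $W_\varepsilon$ is nondecreasing in $\varepsilon$, $\Pi$-almost every path satisfies

(G1) $W_\varepsilon(x)<\infty$ for all $\varepsilon$, and $W_\varepsilon(x)\to0$ as $\varepsilon\to0$.

We now count contacts by a flux argument, as is done for billiards [12]. Fix $a\in\operatorname{int}K$. For an open subset $O$ of the unit sphere $\mathbb S$, let $K_{O,\varepsilon}$ be the set of $y\in K$ such that $d(y)\le\varepsilon$ and the direction of $y-a$ lies in $O$.

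The function $d$ is concave on $K$, so $d(a+\theta(b-a))\ge(1-\theta)d(a)$ for $b\in\partial K$ and $\theta\in[0,1]$. Polar coordinates then give $|K_{O,\varepsilon}|\le C\varepsilon\,\mathcal H^{n-1}(O)$. Hence
$$L_O(x):=\liminf_{\varepsilon\to0}\frac1\varepsilon\big|\{t\le T:x(t)\in K_{O,\varepsilon}\}\big|\quad\text{satisfies}\quad\int L_O\,d\Pi\le C\,\mathcal H^{n-1}(O).\tag{13}$$

Each contact whose direction lies in $O$ contributes at least $1/R$ to $L_O$. Since $L_{\mathbb S}$ is finite almost everywhere, almost every path has finitely many contacts.

Let $\nu$ be an outer unit normal to $K$ at a contact point $x(t_1)$. Then $\langle\dot x(t_1^-),\nu\rangle\ge0$. If equality holds, then as $t\uparrow t_1$,
$$d(x(t))\le\langle\nu,x(t_1)-x(t)\rangle=o(t_1-t),$$
which forces $L_{\mathbb S}(x)=\infty$.

Finally, the gauge of $K-a$ is differentiable almost everywhere. So the directions of boundary points with several unit normals form a null subset of $\mathbb S$. Cover it by open sets $O$ of arbitrarily small measure, and apply Markov's inequality to (13). Almost every path then avoids these points. Thus $\Pi$-almost every path satisfies

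(G2) there are finitely many contact times, and at each of them $K$ has a single outer unit normal $\nu$, with $\langle\dot x(t^-),\nu\rangle>0$.

**Step 3. A good path is the only solution.** Let $x$ satisfy (G1) and (G2), and let $y$ be any shock solution with the same datum.

Consider a contact time of $x$. Since $K\subset\operatorname{dom}F$, every normal to $\operatorname{dom}F$ there is normal to $K$. Lemma 3 gives $v^+=v^--\lambda\nu$ and $\|v^+\|=\|v^-\|$. The value $\lambda=0$ is impossible, because $x$ stays in $K$. This proves (7).

Suppose that $t_1=\sup\{t\le T:x=y\text{ on }[0,t]\}$ is less than $T$. We claim that $\dot x(t_1^+)=\dot y(t_1^+)$, and that there are $M,\tau>0$ such that both paths lie in $\Omega$ on $(t_1,t_1+\tau]$ and
$$d(x(t))\ge M(t-t_1)\ \text{ on }[t_1,t_1+\tau],\qquad\liminf_{r\to0}\int_{t_1}^{t_1+\tau}\omega_r(x(t))\,dt<M.\tag{14}$$

*First case: $x(t_1)\in\Omega$.* Both paths are $C^1$ near $t_1$, so their velocities agree there. Choose $M$ large by (G1). Then choose $\tau$ small, using $d(x(t_1))>0$.

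*Second case: $t_1$ is a contact time.* The argument that gave (7) applies to $y$ at $t_1$. So both paths leave $b=x(t_1)$ with the same velocity $v^+$, and $\langle v^+,\nu\rangle<0$. As $\nu$ is the only normal, $b+\theta v^+\in\operatorname{int}K$ for small $\theta>0$. By concavity of $d$, there is $M>0$ such that $d(x(t))$ and $d(y(t))$ are at least $M(t-t_1)$ for $t$ slightly larger than $t_1$. Choose $\varepsilon$ with $W_\varepsilon(x)<M$, and then $\tau\le\varepsilon/R$ small enough. This proves the claim.

Put $u=y-x$. On $(t_1,t_1+\tau]$ we have $\ddot u+\alpha\dot u=p-q$, with $p\in\partial F(x)$ and $q\in\partial F(y)$. Since $\alpha\ge0$ and $\dot u(t_1^+)=0$,
$$\|\dot u(t)\|\le\int_{t_1}^t\|p-q\|.$$
Take $r$ such that the integral in (14) is less than $M$. Since $u(t)=o(t-t_1)$, we have $\|u\|<r\,d(x)$ just after $t_1$.

Suppose that equality first occurs at some $t_2\in(t_1,t_1+\tau]$. On $(t_1,t_2)$ we have $\|p-q\|\le r\,\omega_r(x)$. Therefore
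$$\|u(t_2)\|<rM(t_2-t_1)\le r\,d(x(t_2)),$$
which is a contradiction. So $\|u\|\le r\,d(x)$ on $[t_1,t_1+\tau]$ for arbitrarily small $r$. Hence $u=0$ there, against the definition of $t_1$. We conclude that $x=y$ on $[0,T]$.

**Step 4. Conclusion.** The good pairs $(z,x)$ contain a $\sigma$-compact set of full $\Pi$-measure, whose projection has full measure in $Z$. Countably many choices of $Z$ and $T$ give points 1 and 2. Point 3 follows from uniqueness and Lemma 4.

For a nonnegative $\psi\in C_c(\mathbb R^{2n})$, Liouville's formula gives
$$\int_Z\psi\big(x_\gamma(t';z),\dot x_\gamma(t';z)\big)\,dz\le e^{n\int_0^{t'}\alpha}\int\psi.$$
Average over $t'\in[t,t+\varepsilon]$, let $\gamma\to0$ and then $\varepsilon\to0$, and exhaust $\Omega\times\mathbb R^n$ by compact sets $Z$. This proves (8). □

**Proof of Corollary 1.** Put $\delta_0=2\beta\alpha/(\beta+2)$, and note that $\delta_0<2\alpha$. For small $\varepsilon$, the convex set $\{F\le\varepsilon\}$ lies in the neighborhood where the growth condition holds. So $\{(x,v):F(x)+\frac12\|v\|^2\le\varepsilon\}$ has volume at most $C\varepsilon^{n/\beta+n/2}=C\varepsilon^{n\alpha/\delta_0}$.

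By (8), for large integers $j$,
$$\big|\{z:E(j)\le e^{-\delta j}\}\big|\le Ce^{n\alpha j(1-\delta/\delta_0)}.$$
Apply the Borel–Cantelli lemma for each rational $\delta>\delta_0$. For almost every $z$, there is then no $\delta>\delta_0$ with $E(t)=\mathcal O(e^{-\delta t})$.

On the other hand, (5) gives $E'=-2\alpha(E-F(x))$. So $F(x(t))=\mathcal O(e^{-\delta t})$ with $\delta\in(\delta_0,2\alpha)$ would imply $E(t)=\mathcal O(e^{-\delta t})$. This proves the claim for $\delta<2\alpha$, and hence for all $\delta>\delta_0$. □

### 6.3 Proof of Theorem 2

The solutions starting in $Z$ satisfy $\|x\|,\|\dot x\|\le R$ on $[0,T]$. Let $\sigma$ be the restriction of $c_n\Delta F$ to $B(0,R+3)$, which is a finite measure.

Divide $[0,T]$ into $J=\lceil10MT\rceil$ intervals of equal length $\tau\le1/(10M)$. We take $M\ge1$ so large that $\exp(\tau\max_{[0,T]}\alpha)\le2$. For one of these intervals $I$, for $z\in Z\cap\mathcal U$ and for $0<r\le1$, set
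$$A_r(z,I)=r^{-n}\int_I\sigma\big(B(x(t;z),3r)\big)\,dt.$$
Lemma 1 gives $\int_I\operatorname{osc}(x(t),r)\,dt\le rA_r(z,I)$.

**Step 1. Stability at one scale.** Let $(X,V)$ satisfy (9) on $I$, and put
$$e=\max\big(\|X-x\|,\ \|V-\dot x\|/M\big).$$
We claim that
$$A_r(z,I)\le M,\quad\varepsilon\le\tfrac r4,\quad e(t_0)\le\tfrac r4\ \text{ for some }t_0\in I\quad\Longrightarrow\quad e\le3r\ \text{ on }I.\tag{15}$$
Consider the largest subinterval of $I$ around $t_0$ on which $\|X-x\|\le3r/4$. There $\bar B(X,\varepsilon)\subset\bar B(x,r)$, so
$$\Big\|\frac d{dt}(V-\dot x)+\alpha(V-\dot x)\Big\|\le\varepsilon+\operatorname{osc}(x,r).$$
Integrating forward or backward from $t_0$, we find
$$\|V-\dot x\|\le2\Big(\frac{Mr}4+\tau\varepsilon+Mr\Big)\le3Mr,\qquad\|X-x\|\le\frac r4+\tau(3Mr+\varepsilon)<\frac{3r}4.$$
The subinterval is therefore all of $I$, and (15) follows.

**Step 2. A covering by tubes.** Fix $I$, and call $z$ *bad* if $A_r(z,I)>M$ for some $r\le1$. We show that the bad points have outer measure at most $C\tau/M$.

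The function $F$ is locally Lipschitz. Testing $\Delta F$ against $(4-\|\cdot-y\|/r)_+$ thus gives $\sigma(B(y,3r))\le Cr^{n-1}$ for $\|y\|\le R$. So $A_r>M$ implies $r\le C/M^2$. For large $M$, all such radii satisfy $Mr\le1$ and $36r\le1$.

For each bad $z$, choose a radius $r=r(z)$ with $A_r(z,I)>M$ that exceeds half the supremum of these radii. Then $A_{36r}(z,I)\le M$. Define the tube
$$\mathcal T(z)=\big\{(t,y,w):t\in I,\ \|y-x(t;z)\|<3r,\ \|w-\dot x(t;z)\|<Mr\big\}.$$
Its mass for the measure $dt\otimes\sigma\otimes dw$ is at least $|B(0,1)|\,M^{n+1}r^{2n}$. All tubes lie in $I\times\mathbb R^n\times B(0,R+1)$, which has mass at most $C\tau$.

Now perform Vitali's selection: go through the dyadic classes of radii in decreasing order, each time adding a maximal family of tubes that are disjoint from one another and from those already chosen. We obtain countably many disjoint tubes $\mathcal T(z_i)$, with radii $r_i$, and
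$$\sum_iM^nr_i^{2n}\le C\tau/M.\tag{16}$$
The tube of any bad point $z'$ meets some $\mathcal T(z_i)$ with $r(z')\le2r_i$.

At a time when these two tubes meet, the positions of the two trajectories differ by at most $9r_i$, and their velocities by at most $3Mr_i$. Apply (15) to the reference datum $z_i$, with radius $36r_i$ and $\varepsilon=0$. At the left endpoint $t_I$ of $I$, the positions then differ by at most $108r_i$, and the velocities by at most $108Mr_i$.

So $\Phi_{t_I}$ maps the bad set into a union of products of balls, of volumes $CM^nr_i^{2n}$. The required bound follows from (8) and (16).

**Step 3. Conclusion.** We sum over the $J$ intervals. Outside a set of measure $CT/M$, we then have $A_r(z,I)\le M$ for all $I$ and all $r\le1$.

For such a $z$, an $\varepsilon$-solution has $e(0)\le\varepsilon$. Apply (15) on the $j$-th interval with $r=4\cdot12^{j-1}\varepsilon$. This gives $e\le12^J\varepsilon$ on $[0,T]$, provided that $12^J\varepsilon\le1$. Since $J\le10MT+1$, the theorem follows. □

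### 6.4 Proof of Theorem 3

We prove a local statement, for an analytic $\alpha$ of arbitrary sign: each datum has an analytic solution on some interval $[0,t_0)$, and every solution with that datum agrees with it near $0$.

Applied at each time, this statement gives uniqueness. Applied also to the reversed path $t\mapsto x(t_1-t)$, it shows that $x$ is analytic on each side of every time $t_1>0$. The active affine pieces of $h$ are then constant on small one-sided open intervals, and compactness gives the finite splitting.

Translate $x_0$ to $0$. Near $0$, and up to a constant, $h$ is the support function of the polytope $P=\partial h(0)$. We replace $h$ by this support function. Then $\partial h(x)$ is the face of $P$ on which $\langle\cdot,x\rangle$ is maximal.

**Step 1. Polynomial approximate solutions.** For each $k\ge1$ we construct a polynomial $x^k=v_0t+\mathcal O(t^2)$ of degree at most $k+1$ and a polynomial $p^k$ of degree at most $k-1$ such that
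$$p^k(t)\in\partial h(x^k(t))\ \text{ for small }t>0,\qquad\ddot x^k+\alpha\dot x^k+\nabla f(x^k)+p^k=\mathcal O(t^k).\tag{17}$$

Let $r_0=\alpha(0)v_0+\nabla f(0)$, and let $p^1$ be the projection of $-r_0$ on the face $\partial h(v_0)$. Put $a=-r_0-p^1$ and $x^1=v_0t+at^2/2$. The point $p^1$ maximizes $\langle\cdot,a\rangle$ on that face. Hence it maximizes $\langle\cdot,x^1(t)\rangle$ on $P$ for small $t$, and (17) holds for $k=1$.

Assume (17), with residual $r_kt^k+\mathcal O(t^{k+1})$. A polynomial has constant sign for small $t>0$. So the face $Q_k=\partial h(x^k(t))$ and the tangent cone $\mathcal C$ to $Q_k$ at $p^k(t)$ do not depend on small $t>0$. Moreau's decomposition gives
$$-r_k=a+b,\qquad b\in\mathcal C,\quad a\in\mathcal C^\circ,\quad\langle a,b\rangle=0.$$
Set
$$x^{k+1}=x^k+\frac{t^{k+2}}{(k+1)(k+2)}\,a,\qquad p^{k+1}=p^k+t^kb.$$
The new residual is $\mathcal O(t^{k+1})$.

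Each constraint of $Q_k$ that is inactive at $p^k(t)$ has a positive polynomial slack of degree at most $k-1$. This slack is at least $ct^{k-1}$, so $p^{k+1}(t)\in Q_k$ for small $t$.

Likewise, each vertex of $P$ outside $Q_k$ misses the maximum of $\langle\cdot,x^k(t)\rangle$ by at least $ct^{k+1}$. So $\partial h(x^{k+1}(t))$ is the set of maximizers of $\langle\cdot,a\rangle$ on $Q_k$. This set contains $p^k(t)$ because $a\in\mathcal C^\circ$, and it contains $p^{k+1}(t)$ because $\langle a,b\rangle=0$. This proves (17) for $k+1$, and also $Q_{k+1}\subset Q_k$.

**Step 2. An analytic solution.** For large $k$ the face $Q_k$ is a fixed face $Q$. Let $S=(Q-Q)^\perp$, let $\pi_S$ be the orthogonal projection on $S$, and fix $q_0\in Q$. For large $k$, the polynomial $x^k$ takes its values in $S$, so $v_0\in S$. Also $\pi_Sp^k=\pi_Sq_0$.

Let $\bar x$ be the analytic solution in $S$ of
$$\ddot x+\alpha\dot x+\pi_S(\nabla f(x)+q_0)=0,\qquad x(0)=0,\quad\dot x(0)=v_0.$$
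Put $\bar p=-\ddot{\bar x}-\alpha\dot{\bar x}-\nabla f(\bar x)$, which takes its values in $q_0+S^\perp$. Projecting (17) on $S$ and using Grönwall's lemma, we get $\bar x-x^k=\mathcal O(t^{k+2})$ and $\bar p-p^k=\mathcal O(t^k)$.

The condition $\bar p\in\partial h(\bar x)$ consists of finitely many analytic inequalities in $t$. These are the constraints of $P$, together with $\langle w-\bar p,\bar x\rangle\le0$ for the vertices $w$ of $P$. Each of them holds up to $\mathcal O(t^k)$ for every $k$, and so holds exactly for small $t>0$. Thus $\bar x$ solves (2).

**Step 3. Uniqueness.** Let $y$ be another solution, with $q=-\ddot y-\alpha\dot y-\nabla f(y)\in\partial h(y)$. Put
$$u=y-\bar x,\qquad D=h(y)-\langle\bar p,y\rangle\ge0,\qquad H=\tfrac12\|\dot u\|^2+\tfrac12\|u\|^2+D.$$
The accelerations are bounded, so $\dot u=\mathcal O(t)$ and $u=\mathcal O(t^2)$. Since $D=h(y)-h(\bar x)-\langle\bar p,u\rangle$, we also have $H=\mathcal O(t^2)$. The chain rule $\frac d{dt}h(y)=\langle q,\dot y\rangle$ gives, almost everywhere,
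$$H'\le CH+\langle q-\bar p,\dot{\bar x}\rangle-\langle\dot{\bar p},y\rangle.\tag{18}$$

For a vertex $w$ of $P$, the function $\langle w-q_0,\bar x(t)\rangle$ is analytic, nonpositive and zero at $t=0$. Its derivative $\langle w-\bar p,\dot{\bar x}\rangle$ is therefore nonpositive for small $t$. Since $q\in P$, the middle term of (18) is nonpositive.

For an integer $\kappa\ge1$, put $\tilde p=\bar p-\frac t\kappa\dot{\bar p}\in q_0+S^\perp$. Consider the slack at $\bar p$ of a constraint of $P$. If it is identically zero, so is the slack at $\tilde p$. Otherwise it equals $ct^j(1+\mathcal O(t))$ with $c>0$. The slack at $\tilde p$ is then positive for small $t$ if $j<\kappa$, and is $\mathcal O(t^\kappa)$ if $j\ge\kappa$.

By Hoffman's bound [14], the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints. So there is $\hat p\in P\cap(q_0+S^\perp)$ with $\|\hat p-\tilde p\|\le C_\kappa t^\kappa$, where $C_\kappa=0$ for large $\kappa$. As $\tilde p-\hat p$ is orthogonal to $\bar x$,
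$$-\frac t\kappa\langle\dot{\bar p},y\rangle=\langle\hat p-\bar p,y\rangle+\langle\tilde p-\hat p,u\rangle\le D+C_\kappa t^\kappa\|u\|.$$
Inserting this in (18), we obtain for small $t$
$$\big(t^{-\kappa}e^{-Ct}H\big)'\le C'_\kappa\,t,\qquad\text{with }C'_\kappa=0\text{ for large }\kappa.$$
Hence $H=\mathcal O(t^{\kappa+1})$ implies $H=\mathcal O(t^{\kappa+2})$. Starting from $\kappa=1$, we see that $H$ vanishes to infinite order at $0$. For large $\kappa$, the nonnegative function $t^{-\kappa}e^{-Ct}H$ is then nonincreasing and has limit $0$ at $0$. So $H=0$ near $0$. □

### 6.5 Proof of Theorem 4

The first coordinate serves as a clock. It modulates the stiffness in the second coordinate, which then leaves $0$ by parametric resonance. The resonant profile is of the kind used by Colombini and Spagnolo [11] for hyperbolic equations.

**Step 1. An oscillation that starts from zero.** Direct differentiation shows that
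$$w(\theta)=e^{(\theta+\sin\theta\cos\theta)/10}\cos\theta$$
solves $w''+a(\theta)w=0$, where
$$a(\theta)=1+\tfrac25\sin2\theta-\tfrac1{25}\cos^4\theta\in[\tfrac12,\tfrac32].$$
Fix an integer $\ell\ge2/\eta$. For $\tau>0$, set
$$Y(\tau)=e^{-\alpha\tau/2}\tau^{(\ell+1)/2}w(-\tau^{-\ell}),\qquad\rho(\tau)=e^{-\tau^{-\ell}/10}.$$
Then $Y''+\alpha Y'+(1+k)Y=0$, with
$$k(\tau)=\ell^2\tau^{-2\ell-2}a(-\tau^{-\ell})-\frac{\ell^2-1}{4\tau^2}+\frac{\alpha^2}4-1.$$
For small $\tau$ we have $|Y|<\rho$ and $0<k\le C|\log\rho|^{2+\eta}$. Extended by $0$ to $\tau\le0$, the function $Y$ is smooth.

**Step 2. The potential.** Let $\psi$ be smooth, even and convex, with $\psi(y)=y^2/2$ for $|y|\le1$ and $\psi''(y)=0$ for $|y|\ge2$. Put $G=0$ for $\tau\le0$, and
$$G(\tau,y)=k\rho^2\,\psi(y/\rho)-\frac12\int_0^\tau k'Y^2\qquad\text{for }\tau>0.$$
The first term equals $ky^2/2$ where $|y|<\rho$. Hence, for small $\tau$,
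$$G_\tau(\tau,Y(\tau))=0,\qquad G_y(\tau,Y(\tau))=k(\tau)Y(\tau).\tag{19}$$

For $|y|\le2$, the function $(\rho,y)\mapsto\rho\,\psi(y/\rho)$ and its first derivatives are bounded, and its second derivatives are $\mathcal O(1/\rho)$. The functions $k$, $k'$, $k''$, $\rho'/\rho$ and $\rho''/\rho$ are bounded by powers of $1/\tau$. So for some $N$,
$$G,\ G_\tau,\ G_y,\ G_{\tau\tau},\ G_{\tau y}=\mathcal O(\tau^{-N}\rho),\qquad G_{yy}=k\,\psi''(y/\rho)\ge0.\tag{20}$$
In particular $G$ is $C^1$. It is smooth outside the origin, because $\psi$ is affine on each side of $[-2,2]$ and $\rho$ vanishes to infinite order at $0$.

Let $u$ solve $\ddot u+\alpha\dot u+u=0$ with $u(0)=-1$ and $\dot u(0)=0$. Choose $t_*>0$ such that $u<0<\dot u$ on $(0,2t_*]$. Near $u(t_*)$, define a smooth coordinate $\tau(\xi)$ by $u(t_*+\tau(\xi))=\xi$.

Let $\chi:\mathbb R\to[0,1]$ be a smooth even cutoff, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. For small $\tau_0>0$, set
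$$F(\xi,y)=\tfrac12(\xi^2+y^2)+\chi\big(\tau(\xi)/\tau_0\big)\,\chi(y)\,G(\tau(\xi),y),$$
where the last term is extended by zero.

By (20), outside the point $(u(t_*),0)$, the Hessian of the last term is the nonnegative matrix $\operatorname{diag}(0,\chi(\tau/\tau_0)\chi(y)G_{yy})$ plus a remainder. This remainder tends to $0$ uniformly as $\tau_0\to0$. So for small $\tau_0$, the function $F-\frac14\|\cdot\|^2$ is convex on every line that avoids this point. By continuity, $F$ is strongly convex.

All second derivatives of $F$ are bounded, except for the contribution of $G_{yy}$. Its integral over a vertical segment of length $r\le1/2$ is at most
$$Ck\min(r,\rho)\le C|\log\rho|^{2+\eta}\min(r,\rho)\le Cr|\log r|^{2+\eta}.$$
Joining two points by a horizontal and a vertical segment, we obtain (10).

**Step 3. Two solutions.** Since $F$ is even in $y$, one solution starting at rest from $(-1,0)$ stays on the axis $y=0$. By (19), the curve $t\mapsto(u(t),Y(t-t_*))$ is another solution on $[0,t_*+\tau_0]$. Peano's theorem and the energy bound extend it to $[0,\infty)$. □

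### 6.6 Proof of Theorem 5

Put $E_k=F(x_k)+\frac12\|v_k\|^2$. The forward-backward descent inequality [5, Lemma 8] states that
$$F(x_{k+1})\le F(w)+\langle g_k,y_k-w\rangle-\frac{s^2}2\|g_k\|^2\qquad\text{for all }w.$$
With $w=x_k$, it gives $F(x_{k+1})+\frac12\|v_k-sg_k\|^2\le E_k$. In particular $s\|g_k\|\le2\sqrt{2E_k}$, and so
$$\|v_{k+1}-(v_k-sg_k)\|\le Cs\sqrt{E_k}.$$
It follows that $E_{k+1}\le(1+Cs)E_k$. Thus $x_k$, $y_k$ and $v_k$ are bounded for $ks\le T+1$, uniformly in $s$.

We have $g_k=\nabla f(y_k)+q_k$ with $q_k\in\partial h(x_{k+1})$. Since $h$ is finite, $g_k$ is bounded too. The vector $p_k=\nabla f(x_{k+1})+q_k$ belongs to $\partial F(x_{k+1})$ and differs from $g_k$ by $\mathcal O(s^2)$.

Let $(X,V)$ be the piecewise linear interpolation of $(x_k,v_k)$ at the times $ks$. On $(ks,(k+1)s)$,
$$\dot X=V+\mathcal O(s),\qquad-\dot V-\alpha V=p_k+\mathcal O(s),\qquad X=x_{k+1}+\mathcal O(s).$$
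So $(X,V)$ is a $Cs$-solution. Point 2 follows from Theorem 2, by letting $M\to\infty$ and exhausting $\mathbb R^{2n}$ by compact sets.

For point 1, these bounds hold on every bounded time interval, so the pairs $(X,V)$ are locally equi-Lipschitz. Any sequence $s\to0$ has a subsequence along which they converge locally uniformly to some $(y,\dot y)$, while $-\dot V-\alpha V$ converges weakly-$*$ to $p=-\ddot y-\alpha\dot y$.

Passing to the limit in $F(w)\ge F(x_{k+1})+\langle p_k,w-x_{k+1}\rangle$, for $w$ in a countable dense set, gives $p\in\partial F(y)$ almost everywhere. So $y$ solves (2), and $y=x$ by uniqueness. The whole family therefore converges. □

## References

[1] L. Ambrosio. Transport equation and Cauchy problem for BV vector fields. *Inventiones Mathematicae*, 158:227–260, 2004.

[2] V. Apidopoulos, J.-F. Aujol, and Ch. Dossal. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. *SIAM Journal on Optimization*, 28(1):551–574, 2018.

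[3] H. Attouch, A. Cabot, and P. Redont. The dynamics of elastic shocks via epigraphical regularization of a differential inclusion. Barrier and penalty approximations. *Advances in Mathematical Sciences and Applications*, 12(1):273–306, 2002.

[4] J.-F. Aujol, Ch. Dossal, H. Labarrière, and A. Rondepierre. Heavy Ball momentum for non-strongly convex optimization. arXiv:2403.06930, 2024.

[5] J.-F. Aujol, Ch. Dossal, and A. Rondepierre. Convergence rates of the Heavy-Ball method with Łojasiewicz property. Preprint, whose numbering we follow. Journal version in *Mathematical Programming*, 198, 2023.

[6] P. Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. *Archive for Rational Mechanics and Analysis*, 154:199–274, 2000.

[7] F. Bernicot and A. Lefebvre-Lepot. Existence results for non-smooth second order differential inclusions, convergence result for a numerical scheme and applications for modelling inelastic collisions. arXiv:1001.0701, 2010.

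[8] F. Bouchut. Renormalized solutions to the Vlasov equation with coefficients of bounded variation. *Archive for Rational Mechanics and Analysis*, 157:75–90, 2001.

[9] E. Brué, M. Colombo, and C. De Lellis. Positive solutions of transport equations and classical nonuniqueness of characteristic curves. *Archive for Rational Mechanics and Analysis*, 240:1055–1090, 2021.

[10] L. Caravenna and G. Crippa. A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation. *Communications in Partial Differential Equations*, 46(8):1488–1520, 2021.

[11] F. Colombini and S. Spagnolo. An example of a weakly hyperbolic Cauchy problem not well posed in $C^\infty$. *Acta Mathematica*, 148:243–253, 1982.

[12] I. P. Cornfeld, S. V. Fomin, and Ya. G. Sinai. *Ergodic Theory*. Springer, 1982.

[13] G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *Journal für die reine und angewandte Mathematik*, 616:15–46, 2008.

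[14] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[15] T. Holding and E. Miot. Uniqueness and stability for the Vlasov–Poisson system with spatial density in Orlicz spaces. *Contemporary Mathematics*, 710, 2018.

[16] P. Lötstedt. Mechanical systems of rigid bodies subject to unilateral constraints. *SIAM Journal on Applied Mathematics*, 42(2):281–296, 1982.

[17] L. Paoli. An existence result for vibrations with unilateral constraints: case of a nonsmooth set of constraints. *Mathematical Models and Methods in Applied Sciences*, 10(6):815–831, 2000.

[18] L. Paoli and M. Schatzman. A numerical scheme for impact problems I: the one-dimensional case. *SIAM Journal on Numerical Analysis*, 40(2):702–733, 2002.

[19] D. Percivale. Uniqueness in the elastic bounce problem. *Journal of Differential Equations*, 56:206–215, 1985.

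[20] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

[21] M. Schatzman. A class of nonlinear differential equations of second order in time. *Nonlinear Analysis*, 2(3):355–373, 1978.

[22] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *Journal of Machine Learning Research*, 17(153):1–43, 2016.
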